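# A Short Proof of Existence for Quasi-Potential Stackelberg v/s Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni and Shanbhag showed that a quasi-potential multi-leader multi-follower game has an equilibrium whenever an associated optimization problem is solvable, in particular under compactness or coercivity. We give a short proof of this theorem whose only outside ingredient is the Bolzano–Weierstrass theorem. It rests on one identity. Applied once, the identity shows that a minimizer is an equilibrium. Applied once for each leader, it shows that a feasible limit of a minimizing sequence is a minimizer. No projections or existence results for programs with equilibrium constraints are needed. The same identity gives the pessimistic, local and stationary versions of the result. An example clarifies how the coercivity hypothesis must be read.

## I. Introduction

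In a Stackelberg v/s Stackelberg game, several leaders act simultaneously and a group of followers responds by playing a Nash game. The followers may have many equilibria, and the leaders' problems are usually nonconvex. This note concerns a class of such games for which existence of an equilibrium is nevertheless elementary.

We use the model of [1]. Leader $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i$ from a compact convex set $X_i\subseteq\mathbb R^{m_i}$. Put $X=\prod_i X_i$, and write $x^{-i}$ for the actions of the leaders other than $i$. The followers' profile lies in $Y=\mathbb R^p$. Their equilibria at $x\in X$ are the solutions of a variational inequality:
$$
\mathcal S(x)=\{w\in K(x): G(x,w)^\top(v-w)\ge 0\ \ \forall v\in K(x)\}. \tag{1}
$$
The mapping $G$ is continuous. So is the set-valued map $K$, which means that whenever $x^k\to x$ in $X$:

- **(K1)** if $w^k\in K(x^k)$ and $w^k\to w$, then $w\in K(x)$;
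- **(K2)** every $v\in K(x)$ is a limit of points $v^k\in K(x^k)$.

Leader $i$ has a continuous cost $\varphi_i:X\times Y\to\mathbb R$ and makes an optimistic conjecture $y_i$ about the followers. Its problem is
$$
\mathrm L_i(x^{-i}):\qquad \min_{x_i,\,y_i}\ \varphi_i(x,y_i)\quad\text{s.t.}\quad x_i\in X_i,\ \ y_i\in\mathcal S(x).
$$
Call this game $\mathscr E$.

**Definition 1.1 (Equilibrium).** A tuple $(x,y_1,\dots,y_N)$ is a global equilibrium of $\mathscr E$ if $(x_i,y_i)$ solves $\mathrm L_i(x^{-i})$ for every $i$.

Pang and Fukushima [2] gave a game with two leaders and one follower that has no equilibrium, so some structure is needed. Kulkarni and Shanbhag identified quasi-potentiality as a sufficient structure [1, Theorem 3.3], and treated a shared-constraint model by the same method in [3]. Later work uses potentials for quadratic games with a unique follower response [4], for leaders with separate followers [5], and for pessimistic leaders [6]. For the theorem at its full generality, the simplest proof we know of is the original one.

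This note offers the following.

**(1) A shorter route to global equilibria.** We prove the existence theorem of [1], including the solvability of the optimization problem, directly from the definitions. Section II-B lists what is removed from the original argument.

**(2) One argument for the related results.** The pessimistic, local and stationary statements have separate proofs in [1]. Here they follow from the identity used for the main theorem.

The ingredients are classical. Minimizing a potential, and recovering it by summing cost differences along a path, are ideas of Monderer and Shapley [7]. Writing each cost as a common term plus a term the player cannot influence goes back to Slade [8] and Facchini et al. [9]. The limit passage in (1) is standard in the theory of variational inequalities [10]. The underlying principle is still that of [1] and [7]. What we claim is a more economical complete proof of a theorem whose original proof was already short.

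Section II gives background, Section III contains the proofs, and Section IV concludes.

## II. Multi-leader multi-follower games: an example and background

### A. An example

In the congestion model of [1], user $i$ selects a flow $x_i$ with utility $U_i(x_i)$. A network manager responds with $w$, and every user pays the congestion cost $h(w)$. Thus $\varphi_i(x,w)=h(w)-U_i(x_i)$. This differs from the common function $h(w)-\sum_j U_j(x_j)$ by $\sum_{j\ne i}U_j(x_j)$, which user $i$ cannot affect. In effect, all users minimize the same function. We will see that this describes every quasi-potential game.

### B. A comment on the original proof

The argument in [1] depends on four steps.

1. A minimizer of the quasi-potential is an equilibrium [1, Proposition 3.2].
2. The feasible set is closed. For this, (1) is rewritten as an equation for the natural map. Continuity of that map rests on the continuity of the projection onto a moving convex set.
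3. The minimum is attained, by the existence theory for programs with equilibrium constraints [11, Ch. 1].
4. The quasi-potential is lower semicontinuous. Step 3 needs this, but [1] does not verify it. Only the $\varphi_i$ are assumed continuous, and the two summands of the quasi-potential may be discontinuous.

Below, steps 1 and 4 come from the same identity. Steps 2 and 3 are replaced by taking the limit of one minimizing sequence.

## III. Quasi-potential games: the proofs

### A. Existence of global equilibria

**Definition 3.1 (Quasi-potential game [1]).** The game $\mathscr E$ is quasi-potential if there are functions $g_1,\dots,g_N,\pi:X\to\mathbb R$ and $h:X\times Y\to\mathbb R$ such that, for every $i$:

- (i) $\varphi_i(x,w)=g_i(x)+h(x,w)$;
- (ii) $g_i(x')-g_i(x)=\pi(x')-\pi(x)$ whenever $x'^{-i}=x^{-i}$.

The quasi-potential is $Q(x,w)=\pi(x)+h(x,w)$, and the associated problem is
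$$
\mathrm P:\qquad \min_{z\in\mathcal F}Q(z),\qquad \mathcal F=\{(x,w):x\in X,\ w\in\mathcal S(x)\}.
$$
In [1] these are denoted $\mathrm P^{\rm quasi}$ and $\mathcal F^{\rm quasi}$. A function $f$ is *coercive over* $\mathcal F$ if $f(z^k)\to+\infty$ whenever $z^k\in\mathcal F$ and $\|z^k\|\to\infty$.

The difference $\varphi_i-Q=g_i-\pi$ depends neither on $w$ nor, by (ii), on $x_i$. Hence for $z,z'\in X\times Y$,
$$
\boxed{\ \varphi_i(z')-\varphi_i(z)=Q(z')-Q(z)\quad\text{if $z$ and $z'$ differ at most in $(x_i,w)$.}\ } \tag{2}
$$

**Proposition 3.1.** *In a quasi-potential game, if $z=(x,w)$ solves $\mathrm P$, then $(x,w,\dots,w)$ is a global equilibrium.*

*Proof.* The feasible choices of leader $i$ are the points $z'\in\mathcal F$ that differ from $z$ at most in $(x_i,w)$. For these, the right side of (2) is nonnegative. ∎

**Theorem 3.2 (Existence of global equilibria).** *Let $\mathscr E$ be quasi-potential, with continuous costs $\varphi_i$ and $\mathcal F\neq\emptyset$. If $\mathrm P$ has a minimizer, then $\mathscr E$ has a global equilibrium. A minimizer exists in each of these cases:*

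- *(a) $\mathcal F$ is compact, or merely bounded;*
- *(b) $Q$ is coercive over $\mathcal F$;*
- *(c) $\pi$ is coercive over $\mathcal F$, and either $\pi$ is bounded above on $X$ (for instance, continuous) or $h$ is bounded below on $\mathcal F$.*

*Proof.* The first claim is Proposition 3.1. The two alternatives in (c) imply (a) and (b), respectively. Under (a) or (b), a minimizing sequence $z^k=(x^k,w^k)\in\mathcal F$ is bounded, so we may assume that $z^k\to z=(x,w)\in X\times Y$.

By (K1), $w\in K(x)$. Given $v\in K(x)$, choose $v^k\to v$ as in (K2) and let $k\to\infty$ in $G(x^k,w^k)^\top(v^k-w^k)\ge0$. This gives $z\in\mathcal F$.

Now move from $z$ to $z^k$ one leader at a time, through the points
$$
z^{k,0}=z,\qquad z^{k,i}=(x_1^k,\dots,x_i^k,x_{i+1},\dots,x_N,w^k)\quad(1\le i\le N).
$$
They lie in $X\times Y$, and the $i$th step changes at most $(x_i,w)$. By (2),
$$
Q(z^k)-Q(z)=\sum_{i=1}^N\big[\varphi_i(z^{k,i})-\varphi_i(z^{k,i-1})\big]. \tag{3}
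$$
Every $z^{k,i}$ tends to $z$, so the sum tends to $0$. Hence $Q(z)=\inf_{\mathcal F}Q$. ∎

This completes the proof of [1, Theorem 3.3]. That theorem names $\pi$ in its coercivity condition, while the discussion following it refers to the objective of $\mathrm P$. Cases (c) and (b) cover these two readings. Section III-C shows that the first reading is false if the proviso in (c) is dropped.

*Remark 3.1.* Convexity was never used, and the intermediate points $z^{k,i}$ need not be feasible. Formula (3) holds for any two points of $X\times Y$, so $Q$ is continuous. It follows that $\pi$ is continuous as soon as $h$ or one of the $g_i$ is, and then the proviso in (c) holds automatically.

*Remark 3.2.* Identity (2) is equivalent to Definition 3.1. Given any $Q$ satisfying (2), take $\pi=0$, $h=Q$ and $g_i=\varphi_i-Q$. Thus quasi-potential games are exactly those in which all leaders have the same cost, up to terms depending only on $x^{-i}$.

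#### 1) Pessimistic formulation

A pessimistic leader $i$ chooses $x_i$ to minimize $\sup_{v\in\mathcal S(x)}\varphi_i(x,v)$. Profiles with $\mathcal S(x)=\emptyset$ are treated as infeasible. The next statement is [1, Theorem 3.5].

**Proposition 3.3.** *In a quasi-potential game, suppose $x$ minimizes $x'\mapsto\sup_{v\in\mathcal S(x')}Q(x',v)$ over the feasible profiles in $X$, and $w$ attains the supremum at $x$. Then $(x_i,w)$ solves the pessimistic problem of leader $i$ for every $i$.*

*Proof.* With $x^{-i}$ fixed, (2) says that $\varphi_i-Q$ is constant. Adding a constant changes neither the inner maximizers nor the outer minimizers. ∎

### B. Local and stationary equilibria

A point $q$ is *B-stationary* for a $C^1$ function $f$ on a set $C\ni q$ if $\nabla f(q)^\top d\ge0$ for every limit $d=\lim_k(q^k-q)/\tau_k$ with $q^k\in C$ and $\tau_k\downarrow0$. The next statement contains [1, Propositions 3.6 and 3.7], and part (a) drops the differentiability assumed there.

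**Proposition 3.4.** *Let $\mathscr E$ be quasi-potential and let $z=(x,w)\in\mathcal F$.*

- *(a) If $z$ is a local minimizer of $\mathrm P$, then each $(x_i,w)$ is a local minimizer of $\mathrm L_i(x^{-i})$.*
- *(b) If the $\varphi_i$ are $C^1$ near $X\times Y$, then $Q$ has a $C^1$ extension. If moreover $z$ is B-stationary for $\mathrm P$, then each $(x_i,w)$ is B-stationary for $\mathrm L_i(x^{-i})$.*

*Proof.* For (a), apply the proof of Proposition 3.1 to points $z'$ near $z$.

For (b), formula (3) with $z$ fixed expresses $Q$ as a constant plus a signed sum of the $\varphi_i$ composed with affine maps. This gives the extension. Let $z^k$ be feasible choices of leader $i$ with $(z^k-z)/\tau_k\to d$ and $\tau_k\downarrow0$. They lie in $\mathcal F$, so dividing (2) by $\tau_k$ and taking limits yields $\nabla\varphi_i(z)^\top d=\nabla Q(z)^\top d\ge0$. ∎

### C. Revisiting the coercivity condition

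Any function of $x$ can be added to $\pi$ and to every $g_i$, and subtracted from $h$, without changing the game. Coercivity of $\pi$ alone therefore cannot be expected to suffice.

**Example 3.1.** Let every $X_i=[0,1]$ and $\varphi_i(x,w)=e^{-w_1}$. Two unconstrained followers choose $w_1,w_2\in\mathbb R$ to minimize $\frac12(w_1-w_2)^2$ and $\frac12(w_2-x_1w_1^2)^2$, respectively. Then
$$
\mathcal S(x)=\begin{cases}\{(0,0),\ (1/x_1,1/x_1)\}, & x_1>0,\\ \{(0,0)\}, & x_1=0.\end{cases}
$$
Leader 1 has positive cost at every feasible point, and can drive it toward $0$ by letting $x_1\downarrow0$. So there is no equilibrium, and $\mathrm P$ has no minimizer.

Now put $\pi(x)=1/x_1$ for $x_1>0$ and $\pi(x)=0$ otherwise, with $g_i=\pi$ and $h=e^{-w_1}-\pi$. Definition 3.1 holds. The function $\pi$ is coercive over $\mathcal F$, since $\|z^k\|\to\infty$ in $\mathcal F$ forces $1/x_1^k\to\infty$. Thus the proviso in Theorem 3.2(c) cannot be omitted. Nor does it help to require coercivity in $x$ alone, which is vacuous on the compact set $X$. □

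## IV. Conclusions

In a quasi-potential game, each leader solves the problem $\mathrm P$ with the other leaders' actions held fixed, up to an additive constant. This turns minimizers of $\mathrm P$ into equilibria and transfers the continuity of the costs to the quasi-potential. One limit along a minimizing sequence then completes the existence theorem of Kulkarni and Shanbhag. The pessimistic, local and stationary statements follow from the same observation.
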